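\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Distribution of hitting times for dissipative random dynamical systems without smooth noise, with application to minibatch stochastic gradient descent}
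\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) minimizes a finite sum by sampling its terms, so its noise takes finitely many values. Galatolo and Chr\'etien recently proved an exponential law for the time a dissipative random system needs to reach a small ball, assuming that the noise has a uniformly $C^1$ density. This covers Gaussian models of SGD, but not the algorithm itself.

We prove an exponential law that needs no density and no irreducibility. It contains their theorem, is uniform in the target $B$, and has an error of the optimal order $\mu(B)$, where $\mu$ is the stationary measure. We show that it applies to minibatch SGD with a small constant step on nonconvex Morse objectives, in every dimension, under a nondegeneracy condition imposed only at the critical points. The mean time to come within $r$ of a minimizer in the support of $\mu$ lies between multiples of $r^{-d+\varepsilon}$ and $r^{-d-\varepsilon}$, with $\varepsilon\to0$ as the step tends to zero. It is asymptotic to the inverse measure of the target if and only if the algorithm, started at the minimizer, cannot return to it exactly.
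\end{abstract}

\section{Introduction}

Training a model on $N$ data points amounts to minimizing an empirical loss
\[
f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\bR^d,
\]
which is usually not convex. Stochastic gradient descent with step $\delta>0$ draws independent minibatches $\omega_n\subset\{1,\dots,N\}$ and iterates
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\delta g_{\omega_n}(X_n),\qquad g_\omega=\frac1{|\omega|}\sum_{i\in\omega}\nabla f_i .
\end{equation}
The cost of reaching a set $B$ of good parameters is the hitting time
\[
\tau_B=\inf\{n\ge1:X_n\in B\}.
\]
We study its distribution when the algorithm is fixed and $B$ is small.

Galatolo and Chr\'etien \cite{GC} consider this question for random systems on $\bR^d$ with (a) uniformly $C^1$ noise densities, (b) an exponential Foster--Lyapunov function, and (c) a unique stationary measure $\mu$, which is absolutely continuous. Their main theorem concerns balls $B_n$ around a point where the density of $\mu$ is positive. It states that $\bP_\mu(\tau_{B_n}>n)\to e^{-t}$ if $n\mu(B_n)\to t$. They apply it to gradient descent with added Gaussian noise. The purpose of this paper is to remove assumption (a) and to treat \eqref{eq:sgd} itself.

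\subsection{The problem of sampling noise}

\subsubsection{The long-run behaviour of the algorithm.}
From a given point, \eqref{eq:sgd} can reach only countably many points. Its transfer operator does not smooth densities, and the law of $X_n$ remains singular to any nonatomic stationary measure. Two quadratic losses on the line already produce the Bernoulli convolutions, some of which are singular.

Convergence to equilibrium therefore has to be understood in a weak sense. It is proved for strongly convex problems in \cite{DDB}. Shirokoff and Zaleski \cite{SZ} treat separable nonconvex losses and find finitely many ergodic stationary measures. They also show that a global minimizer may lie outside all their supports. Barrientos and Malicet \cite{BM} obtain a similar decomposition for random maps with negative Lyapunov exponents. We use a decomposition of this kind as a tool, and prove the version we need.

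\subsubsection{The stationary measure at small scales.}
Weak convergence controls visits to $B$ only if $\mu$ puts little mass near $\partial B$. Upper bounds for the dimension of the stationary measures of SGD are given in \cite{Cam}. A general theorem of \cite{GKM} bounds the measure of a ball by some positive power of its radius, which does not exclude concentration near a sphere. Good lower bounds for the dimension are available for special families on the line \cite{KPV}. We show that for small $\delta$ the stationary measures of \eqref{eq:sgd} behave at every scale $\eta$ like measures with bounded density, up to a factor $\eta^{-\varepsilon}$.

\subsection{Our approach: hitting times without smoothing.}

The proof in \cite{GC} perturbs the spectrum of a transfer operator, following Keller and Liverani (see \cite{Kel}). Sampled diffusions are treated by spectral perturbation in \cite{FGGV} and, most recently, in \cite{MG}. The three papers \cite{GC,FGGV,MG} rely on a smooth transition density. For Harris recurrent chains, exponential laws for small sets go back at least to Cogburn \cite{Cog}, and Erhardsson \cite{Erh} gives compound Poisson approximations with errors not much larger than $\mu(B)$. These results do not apply to \eqref{eq:sgd}, which under our hypotheses is not Harris recurrent.

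The closest result that needs no density is due to Rousseau \cite{Rou}. He assumes superpolynomial decay of correlations, aperiodicity and a bound on the measure of thin annuli, and obtains the exponential law at $\mu$-almost every centre, without a rate. In optimization the centre is prescribed, so a statement for every centre is needed. At special centres, visits may come in clusters and change the time scale by a factor called the extremal index. This is known for certain autoregressions with discrete noise \cite{Che} and at periodic points of chaotic maps \cite{FFT}. The large deviation estimates of \cite{AIMM} concern another regime, in which the target is fixed and $\delta\to0$.

We replace smoothness by an asymptotic coupling, in the sense of \cite{HMS}: orbits must approach each other but need never meet. Under this hypothesis we prove an exponential law with optimal error for all small targets with a thin boundary, with no assumption on short returns (Theorem~\ref{thm:main}). We then verify all the hypotheses for \eqref{eq:sgd} (Theorem~\ref{thm:sgd}). We know of no earlier exponential law for shrinking targets for this algorithm on nonconvex objectives.

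\section{Main Results}

We first state the general theorem and its consequence for smooth noise. The application to SGD is in Section~\ref{sec:sgd}. Balls are closed, and $E^\eta$ is the closed $\eta$-neighbourhood of a set $E$.

\subsection{Dissipative systems with arbitrary noise and their hitting time distribution.}

Let $X_{n+1}=T_{\omega_n}(X_n)$, where the $\omega_n$ are i.i.d.\ and $T_\omega:\bR^d\to\bR^d$ is jointly measurable. Let $P\varphi(x)=\bE\varphi(T_\omega x)$ be the annealed Koopman operator. We write $\bP_x$ and $\bP_\nu$ for the law of the orbit with initial point $x$ or initial law $\nu$. Fix a stationary probability measure $\mu$ and a Borel set $S$ with $\mu(S)=1$ and $P(x,S)=1$ for $x\in S$.

\paragraph{Standing assumptions.}
\begin{description}
\item[(A) Dissipativity.] There is a measurable $V:S\to[1,\infty)$, bounded on bounded sets, with $PV\le\kappa V+b$ for some $\kappa\in(0,1)$ and $b>0$.

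\item[(B) Asymptotic coupling.] There are $p\ge1$, $C_0>0$ and $\rho\in(0,1)$ with the following property. For every $x\in S$ and $j\ge0$, one can realize on one probability space the orbit $(X_n)_{n\ge j}$ under $\bP_x$, an orbit $(Y_n)_{n\ge j}$ under $\bP_\mu$, and a random delay $\sigma\in\{0,\dots,p-1\}$, so that
\begin{equation}\label{eq:coupling}
\bP\bigl(|X_{n+\sigma}-Y_n|>\rho^n\text{ for some }n\ge j\bigr)\le C_0V(x)\rho^j .
\end{equation}
\end{description}
The delay allows for periodic chains. Assumption (A) gives $P^nV\le\kappa^nV+b'$ and $\mu(V)\le b'$, where $b'=b/(1-\kappa)$.

\begin{definition}
Let $M>0$ and $\alpha\in(0,1]$. A Borel set $B\subset B(0,M)$ with $\mu(B)>0$ is an \emph{$(M,\alpha)$-regular target} if $\mu((\partial B)^\eta)\le M\eta^\alpha$ for all $\eta\in(0,1]$. We put
\[
\mu_B=\mu(\,\cdot\,|B),\qquad \bar\tau_B=\bE_\mu\tau_B,\qquad \theta(B)=\frac1{\mu(B)\bar\tau_B}.
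\]
\end{definition}

The mass near $\partial B$ is not compared with $\mu(B)$, and $\mu$ may be singular.

\begin{theorem}\label{thm:main}
Assume \textup{(A)} and \textup{(B)}, and fix $M$ and $\alpha$. There are $C,c,q_0>0$ and $\gamma\in(0,1)$ such that the following holds for every $(M,\alpha)$-regular target $B$ with $q:=\mu(B)\le q_0$. Put $\epsilon_k=\gamma^k+(k+|\log q|)q$.
\begin{enumerate}
\item[(i)] For all $t\ge0$,
\begin{equation}\label{eq:main}
\bigl|\bP_\mu(\tau_B>t\bar\tau_B)-e^{-t}\bigr|\le C\mu(B)e^{-ct}.
\end{equation}
\item[(ii)] We have $\theta(B)\ge c$, and $|\theta(B)-\bP_{\mu_B}(\tau_B>k)|\le C\epsilon_k$ for all $k\ge0$.
\item[(iii)] For all $x\in S$ and $n\ge k\ge0$,
\[
\bigl|\bP_x(\tau_B>n)-\bP_x(\tau_B>k)e^{-n/\bar\tau_B}\bigr|
+\Bigl|\frac{\bE_x\tau_B}{\bar\tau_B}-\bP_x(\tau_B>k)\Bigr|\le CV(x)\epsilon_k .
\]
\end{enumerate}
\end{theorem}

The order $\mu(B)$ in \eqref{eq:main} cannot be improved for any system. Indeed $\bP_\mu(\tau_B=1)=\mu(B)$, so no continuous distribution function approximates that of $\tau_B$ with a uniform error below $\mu(B)/2$.

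\begin{corollary}[Smooth noise]\label{cor:smooth}
Suppose that $P(x,dy)$ has a density that is bounded and Lipschitz in $y$, uniformly in $x$. Suppose that \textup{(A)} holds on $\bR^d$ with $V(x)\to\infty$ as $|x|\to\infty$, and that $\mu$ is the only stationary probability measure. Then \textup{(B)} holds on $\bR^d$. For all convex Borel sets $B\subset B(0,M)$ of small enough volume with $\mu(B)>0$, and all $x$,
\[
\sup_{t\ge0}\bigl|\bP_\mu(\mu(B)\tau_B>t)-e^{-t}\bigr|\le C\Leb(B),\qquad
|\mu(B)\bE_x\tau_B-1|\le CV(x)\Leb(B).
\]
\end{corollary}

These hypotheses follow from (a)--(c). So the corollary contains Theorem~1 of \cite{GC} and its two corollaries. In that setting it gives $\bP_\mu(\tau_{B_n}>n)=e^{-n\mu(B_n)}+O(1/n)$. This special case is close to the classical Harris theory. The main use of Theorem~\ref{thm:main} is for noise with no density.

\paragraph{Strategy of proof.}
We show that $s(n)=\bP_\mu(\tau_B>n)$ is almost multiplicative, an idea used for mixing processes by Galves and Schmitt \cite{GS} and by Abadi \cite{Aba}. Simply discarding a gap between two time intervals would cost $q|\log q|$. The defect is in fact $O(q)$, because it comes mainly from clusters of visits that straddle the common endpoint. The details are in Section~\ref{sec:memory}.

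\subsection{Application to minibatch Stochastic Gradient Descent}\label{sec:sgd}

\paragraph{The model.}
Let $T_\omega(x)=x-\delta g_\omega(x)$, where $g_\omega$ is a random $C^2$ vector field with $\bE g_\omega=\nabla f$. The law of $\omega$ is arbitrary, and \eqref{eq:sgd} is the main example. We assume the following.
\begin{description}
\item[(S1) Smoothness.] There is $\Lambda$ with $|g_\omega(0)|\le\Lambda$ and $\|Dg_\omega(x)\|\le\Lambda$ for all $\omega,x$. On bounded sets, $D^2g_\omega$ is bounded uniformly in $\omega$.
\item[(S2) Dissipativity in the mean.] There is $c_0>0$ with $\langle\nabla f(x),x\rangle\ge c_0|x|^2$ for large $|x|$.
\item[(S3) Nondegenerate critical points.] At each critical point $z$ of $f$, the Hessian $H_z$ is invertible, and none of its eigenvectors lies in the kernel of $\Sigma_z=\bE[g_\omega(z)g_\omega(z)^{\top}]$.
\end{description}

For uniform minibatches of a fixed size less than $N$, the last condition says that no eigenvector of $H_z$ is orthogonal to all the $\nabla f_i(z)$. This can hold with $N=2$ in any dimension. If $N>d$, then (S3) holds for the losses $f_i+\langle v_i,\cdot\rangle$ for almost every $(v_1,\dots,v_N)$. Indeed, by Sard's theorem the Hessians are invertible for almost every value of $\sum v_i$. Given this sum, the sample gradients at each critical point span $\bR^d$ for almost every choice of the $v_i$.

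\paragraph{Hitting-time statistics.}
For small $\delta$, the law of the orbit of $x$ converges weakly to a mixture $\sum_\mu u_\mu(x)\mu$ of finitely many ergodic stationary measures (Proposition~\ref{prop:ergodic}). If there is only one, then $u_\mu\equiv1$. We also write
\[
\varpi(z)=\bP_z(X_k=z\text{ for some }k\ge1).
\]

\begin{theorem}\label{thm:sgd}
Assume \textup{(S1)--(S3)} and let $\varepsilon\in(0,1/2]$. There is $\delta_0>0$ such that the following holds for every $\delta\in(0,\delta_0]$ and every ergodic stationary probability measure $\mu$.
\begin{enumerate}
\item[(i)] For each $M$, the conclusions of Theorem~\ref{thm:main} hold on $S=\{u_\mu=1\}\supset\supp\mu$, with the same constants for all convex Borel sets $B\subset B(0,M)$ such that $0<\mu(B)\le q_0$.
\item[(ii)] Let $x_0\in\supp\mu$ and $B_r=B(x_0,r)$. For all $x\in\bR^d$ outside a countable set, and all $t>0$,
\[
\lim_{r\to0}\bP_x(\tau_{B_r}>t\bar\tau_{B_r})=1-u_\mu(x)+u_\mu(x)e^{-t}.
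\]
\item[(iii)] The support of $\mu$ contains a local minimizer of $f$. For each such minimizer $z$ there is $C$ such that, for all small $r$,
\[
C^{-1}r^{-d+\varepsilon}\le\bar\tau_{B(z,r)}\le Cr^{-d-\varepsilon}.
\]
\item[(iv)] For such a $z$, the product $\mu(B(z,r))\,\bar\tau_{B(z,r)}$ tends to $1$ as $r\to0$ if and only if $\varpi(z)=0$. If every $g_\omega$ is the gradient of a convex function, it tends to $1/(1-\varpi(z))$.
\end{enumerate}
\end{theorem}

Part (i) includes the small sublevel sets of $f$ around a minimizer, since these are convex. The constants depend on $\delta$, and we claim no uniformity as $\delta\to0$. Assumption (S3) excludes a common minimizer of all the $f_i$, which would carry a stationary Dirac mass.

\paragraph{An example where the mean is not the inverse measure.}
Take $d=1$ and the losses $(x\mp1)^2/2$. The maps are $x\mapsto\lambda x\pm\delta$ with $\lambda=1-\delta$, and the minimizer is $0$. Thus $\varpi(0)>0$ exactly when $\lambda$ is a root of a polynomial with all coefficients $\pm1$. In particular $\bar\tau_{B(0,r)}\sim1/\mu(B(0,r))$ for all but countably many small $\delta$. On the other hand, $\sum_{i<k}\lambda^i-\sum_{i=k}^{2k}\lambda^i$ changes sign on $(0,1)$, and a root satisfies $2\lambda^k=1+\lambda^{2k+1}>1$. So this relation fails along a sequence of steps tending to zero, although the exponential law still holds.

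\section{Transfer operators, Banach spaces and regularity lemmas for SGD.}\label{sec:operators}

In this section we assume (S1)--(S3), take $\delta$ small, and establish the hypotheses of Theorem~\ref{thm:main}. Constants may depend on $\delta$ unless we say otherwise.

\subsection{The operators and two weights}

Put $\jx=(1+|x|^2)^{1/2}$. For $\delta\Lambda\le1/8$, each $T_\omega$ is a diffeomorphism. The maps $T_\omega^{\pm1}$ are $2$-Lipschitz and satisfy $|T_\omega^{\pm1}x-x|\le4\delta\Lambda\jx$. The transfer operator, dual to $P$ with respect to Lebesgue measure, is
\[
Lw(x)=\bE\bigl[w(T_\omega^{-1}x)\,|\det DT_\omega^{-1}(x)|\bigr].
\]
The set $Z$ of critical points of $f$ is finite. Let $Z_{\min}\subset Z$ consist of the local minimizers. Fix $r_0\in(0,1/2)$ and $h>0$ such that the balls $B(z,2r_0)$, $z\in Z$, are disjoint, and $\nabla^2f\ge hI$ on those with $z\in Z_{\min}$.

\begin{proposition}\label{prop:weights}
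There are $a,\gamma_0\in(0,1)$ and $R\ge1$ such that the following holds for every $\varepsilon'>0$ and all small enough $\delta$. With $\beta=\delta^{-3/4}$, there are continuous functions $W\ge1$ and $w>0$ such that $W\asymp\jx^{2\beta}$, $w\asymp\jx^{-2\beta}$ and
\begin{align}
&PW\le(1-\delta^{5/4})W&&\text{outside }O:=\textstyle\bigcup_{z\in Z_{\min}}B(z,R\sqrt\delta),\label{eq:W1}\\
&\bE\bigl[W(T_\omega x)|T_\omega x-T_\omega y|^a\bigr]\le(1-\gamma_0\delta)W(x)|x-y|^a&&\text{if }|x-y|\le r_0,\label{eq:W2}\\
&Lw\le(1+\varepsilon'\delta)w&&\text{on }\bR^d.\label{eq:W3}
\end{align}
\end{proposition}

The proof is in the Appendix. What matters is that $\gamma_0$ does not depend on $\varepsilon'$, so distances contract much faster than densities can grow.

Put $\kappa=1-\delta^{5/4}$ and $\rho_1=1-\gamma_0\delta$. We have $W(y)\asymp W(x)$ if $|x-y|\le1$ or $y=T_\omega x$. By \eqref{eq:W1}, assumption (A) holds on $\bR^d$ with $V=W$. Hence $P^nW\le CW$ for all $n$, and $\mu(W)\le C$ for every stationary $\mu$.

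\subsection{The dynamics near a minimizer}

For $z\in Z_{\min}$ and $t>0$, the matrix
\[
C(t)=\int_0^te^{-sH_z}\Sigma_ze^{-sH_z}\,ds
\]
is positive definite. Indeed, $\langle C(t)v,v\rangle=0$ forces $\Sigma_ze^{-sH_z}v=0$ for $0\le s\le t$. Then the component of $v$ in each eigenspace of $H_z$ lies in $\ker\Sigma_z$, and $v=0$ by (S3).

\begin{lemma}\label{lem:reach}
Let $z\in Z_{\min}$ and $\varepsilon>0$. For all small $\delta$ there are $n\ge1$ and $\varrho\in(0,1)$ with the following property. For every $k\ge1$, with probability at least $\varrho^{(d+\varepsilon)k}$, the composition of the first $kn$ maps sends $B(z,(R+2)\sqrt\delta)$ into $B(z,\varrho^k)$.
\end{lemma}

\begin{proof}
In this proof constants do not depend on $\delta$. Write $H=H_z$ and $K=B(0,R+2)$. Fix $t\ge1$, let $n=\lfloor t/\delta\rfloor$, and put
\[
\Phi(y)=\delta^{-1/2}\bigl(T_{\omega_{n-1}}\circ\dots\circ T_{\omega_0}(z+\sqrt\delta y)-z\bigr).
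\]

\noindent\emph{Step 1: as $\delta\to0$, $\Phi(0)$ converges in law to $\mathcal N(0,C(t))$, and $\sup_K\|D\Phi-e^{-tH}\|\to0$ in probability.}
Let $x_k=z+\sqrt\delta y_k$ be the orbit of $z$. By (S1), $\bE|y_{k+1}|^2\le(1+C\delta)\bE|y_k|^2+C\delta$, so $\bE|y_k|^2\le C_t$ for $k\le n$. Moreover
\[
y_{k+1}=(I-\delta H)y_k-\sqrt\delta\,g_{\omega_k}(z)+M_k+O(\delta^{3/2}|y_k|^2),
\]
where $M_k=-\sqrt\delta\,(g_{\omega_k}(x_k)-g_{\omega_k}(z)-\nabla f(x_k))$ is a martingale difference of size $O(\delta|y_k|)$. The last two terms contribute $O(\sqrt\delta)$ to $y_n$ in $L^1$. Lindeberg's central limit theorem gives the first claim.

The derivative $J_k$ at $z$ of the composition of the first $k$ maps satisfies $\|J_k\|\le e^{\Lambda t}$ and
\[
J_{k+1}=(I-\delta H)J_k-\delta\bigl(Dg_{\omega_k}(x_k)-\nabla^2f(x_k)\bigr)J_k+O(\delta^{3/2}|y_k|).
\]
The middle term is a martingale difference of size $O(\delta)$, so $J_n\to e^{-tH}$ in probability. By Gronwall's inequality, the second derivative of the composition is at most $C_t$ on $B(z,1)$. Hence $D\Phi=J_n+O(\sqrt\delta)$ on $K$.

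\medskip\noindent\emph{Step 2: one block.}
Put $\varrho=2e^{-ht}$, and take $t$ so large that $(R+2)\varrho\le1$. Let $\cG$ be the event that $|\Phi(0)|\le2$ and that, on $K$,
\[
\|D\Phi\|\le\varrho,\qquad|\det D\Phi|\le2e^{-t\tr H},\qquad\|e^{tH}D\Phi-I\|\le\tfrac12 .
\]
The three conditions on $D\Phi$ hold with probability tending to one. On $\cG$ we have $\Phi(K)\subset K$. Also $\Phi(B(0,1))\supset\Phi(0)+e^{-tH}B(0,\frac12)$ on $\cG$, by the contraction principle.

The density of $\mathcal N(0,C(t))$ is bounded below on $B(0,2)$, uniformly in $t\ge1$. Apply Step 1 to the events $\{\Phi(0)\in y-e^{-tH}B(0,\frac12)\}$. Their probabilities converge uniformly in $|y|\le1$, by compactness. We obtain $c_1\in(0,1)$, independent of $t$, such that for $\delta\le\delta(t)$,
\[
\bP\bigl(\cG,\ y\in\Phi(B(0,1))\bigr)\ge2c_1e^{-t\tr H},\qquad|y|\le1 .
\]
Integrating over a Borel set $E\subset B(0,1)$ and changing variables gives
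\begin{equation}\label{eq:block}
\bE\bigl[\one_\cG\Leb(B(0,1)\cap\Phi^{-1}E)\bigr]\ge c_1\Leb(E).
\end{equation}

\noindent\emph{Step 3: iteration.}
Fix $t$ so large that also $\varrho^\varepsilon\le c_1$. Let $\Phi_1,\dots,\Phi_k$ be the maps of $k$ consecutive blocks. Put $E_k=B(0,\varrho^k)$ and $E_{i-1}=B(0,1)\cap\Phi_i^{-1}E_i$. By independence and \eqref{eq:block}, with probability at least $c_1^k\varrho^{dk}$ every block satisfies $\cG$ and $\Leb(E_0)>0$. In that case $\Phi_k\circ\dots\circ\Phi_1$ is $\varrho^k$-Lipschitz on $K$ and sends some point of $K$ into $E_k$. So it sends $K$ into $B(0,(2R+5)\varrho^k)$. This proves the lemma once $(2R+5)\sqrt\delta\le1$.
\end{proof}

If $\mu$ is stationary and charges $B(z,(R+2)\sqrt\delta)$, the lemma gives
\begin{equation}\label{eq:lower}
\mu(B(z,r))\ge cr^{d+\varepsilon},\qquad0<r\le1 .
\end{equation}
Every stationary $\mu$ charges $O$, since otherwise \eqref{eq:W1} would give $\mu(W)\le\kappa\mu(W)$. So its support meets $Z_{\min}$.

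\subsection{A functional space adapted to the algorithm}

We use Hennion's theorem \cite{Hen} (see also \cite[Theorem XIV.3]{HH}) in the following form. Let $Q$ be an operator on a complex Banach space with $\sup_n\|Q^n\|<\infty$, and let $|\cdot|\le C\|\cdot\|$ be a second norm. Suppose that $Q$ maps the unit ball to a set that is totally bounded for $|\cdot|$, and that $\|Q^n\varphi\|\le Cr^n\|\varphi\|+C_n|\varphi|$ for some $r<1$ and all $n$. Then the essential spectral radius of $Q$ is at most $r$. Consequently
\begin{equation}\label{eq:hennion}
\Bigl\|Q^n-\sum_\zeta\zeta^n\Pi_\zeta\Bigr\|\le C\rho_2^n
\end{equation}
for some $\rho_2\in(0,1)$. Here $\zeta$ runs over the finitely many eigenvalues of modulus one, and $\Pi_\zeta$ is a projection onto the corresponding eigenspace.

Weighted H\"older spaces are standard for random Lipschitz maps \cite{HH}. Let $\cB$ be the space of continuous $\varphi:\bR^d\to\mathbb C$ with $\|\varphi\|=|\varphi|_W+[\varphi]<\infty$, where
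\[
|\varphi|_W=\sup\frac{|\varphi|}W,\qquad[\varphi]=\sup_{0<|x-y|\le r_0}\frac{|\varphi(x)-\varphi(y)|}{W(x)|x-y|^a}.
\]
Use \eqref{eq:W2} when $|x-y|\le r_0/2$, and $PW\le CW$ for the other pairs. This gives $[P\varphi]\le\rho_1[\varphi]+C|\varphi|_W$. Therefore, for all $n$,
\begin{equation}\label{eq:LY}
|P^n\varphi|_W\le C|\varphi|_W,\qquad[P^n\varphi]\le\rho_1^n[\varphi]+C|\varphi|_W .
\end{equation}

\begin{proposition}\label{prop:ergodic}
For small $\delta$ there are finitely many ergodic stationary probability measures, and their supports are disjoint. For every $x$, $P^n(x,\cdot)$ converges weakly to a mixture $\pi_x=\sum_\mu u_\mu(x)\mu$ of them. Each $u_\mu$ is continuous, satisfies $Pu_\mu=u_\mu$, and equals $1$ on $\supp\mu$. The coupling \eqref{eq:coupling} exists for all $x\in\bR^d$, with $V=W$, $\sigma=0$ and $Y$ of law $\bP_{\pi_x}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the spectrum.}
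Take $|\varphi|=\sup|\varphi|/W^2$ as the second norm. The unit ball of $\cB$ is totally bounded for it, by the Arzel\`a--Ascoli theorem and since $W\to\infty$. The operator $P$ is bounded for this norm, and \eqref{eq:W1} gives $|P\varphi|_W\le\kappa|\varphi|_W+C|\varphi|$. Iterate this together with the one-step bound for $[P\varphi]$. The hypotheses of Hennion's theorem follow, with any $r\in(\max(\kappa,\rho_1),1)$.

Suppose that $P\varphi=\zeta\varphi$, with $|\zeta|=1$ and $0\ne\varphi\in\cB$. Stop the submartingale $|\varphi(X_n)|$ when the orbit enters $O$. By \eqref{eq:W1},
\[
|\varphi(x)|\le\max_{y\in O}|\varphi(y)|+\kappa^nW(x)|\varphi|_W\quad\text{for all }n.
\]
So the modulus of $\varphi$ has a global maximum at some $x\in B(z,R\sqrt\delta)$, $z\in Z_{\min}$. Starting from this point, $\varphi(X_i)=\zeta^i\varphi(x)$ almost surely. Both $x$ and $X_1$ lie in $B(z,(R+2)\sqrt\delta)$. By Lemma~\ref{lem:reach}, each of $X_{kn}$ and $X_{kn+1}$ lies in $B(z,\varrho^k)$ with positive probability. Thus $\zeta^{kn}\varphi(x)$ and $\zeta^{kn+1}\varphi(x)$ both tend to $\varphi(z)$, and $\zeta=1$. We conclude that $\|P^n-\Pi_1\|\le C\rho_2^n$.

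\medskip\noindent\emph{Step 2: stationary measures.}
The measures $P^n(x,\cdot)$ are tight, and $\cB$ contains the bounded Lipschitz functions. So $P^n(x,\cdot)$ converges weakly to a stationary measure $\pi_x$, with $\pi_x(\varphi)=\Pi_1\varphi(x)$ for these functions, and
\begin{equation}\label{eq:BL}
|P^n\varphi(x)-\pi_x(\varphi)|\le CW(x)\rho_2^n\bigl(\|\varphi\|_\infty+\operatorname{Lip}\varphi\bigr).
\end{equation}
If $\mu$ is ergodic, the ergodic theorem gives $\Pi_1\varphi=\mu(\varphi)$ almost everywhere, hence on $\supp\mu$ by continuity. So $\pi_x=\mu$ on $\supp\mu$, and distinct ergodic measures have disjoint supports. Each support meets $Z_{\min}$, so there are finitely many. The ergodic decomposition of $\pi_x$ defines the $u_\mu(x)$. Finally $u_\mu=\Pi_1\varphi$ for any bounded Lipschitz $\varphi$ with $\mu(\varphi)=1$ that vanishes on the other supports. This gives the stated properties of $u_\mu$.

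\medskip\noindent\emph{Step 3: the coupling.}
Let $\rho=\max(\rho_1^{1/a},\rho_2^{a/8})$. By enlarging $C_0$ we may assume $\rho^j\le r_0$. By \eqref{eq:BL} and Kantorovich duality, couple $X_j$ with $Y_j\sim\pi_x$ so that $\bE\min(1,|X_j-Y_j|)\le CW(x)\rho_2^j$. From time $j$ on, apply the same maps to both points.

Put $D_n=W(Y_n)|X_n-Y_n|^a$. Stop at the first $n\ge j$ with $|X_n-Y_n|>\rho^n$. By \eqref{eq:W2}, the stopped process $\rho_1^{j-n}D_n$ is a nonnegative supermartingale. At the stopping time it is at least $\rho^{aj}$. So, given $(X_j,Y_j)$, we stop with probability at most $D_j\rho^{-aj}$. By Markov's inequality, outside an event of probability $CW(x)\rho_2^{aj/4}$ we have $|X_j-Y_j|\le\rho_2^{j/2}$ and $W(Y_j)\le\rho_2^{-aj/4}$. Then $D_j\rho^{-aj}\le\rho_2^{aj/8}\le\rho^j$, which proves \eqref{eq:coupling}.
\end{proof}

\subsection{Regularity of the stationary measures}

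The next estimate takes the place of a smooth density.

\begin{proposition}\label{prop:density}
Let $\varepsilon\in(0,1)$. For all small $\delta$ there is $C$ such that
\[
\mu(E)\le C\eta^{-\varepsilon}\Leb(E^\eta)
\]
for every stationary probability measure $\mu$, every Borel set $E$ and every $\eta\in(0,1]$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:weights} with $\varepsilon'=\varepsilon\gamma_0/(4d+4)$, and put $\|\varphi\|_w=\int|\varphi|w\,dx$. By duality and \eqref{eq:W3}, $\|P\varphi\|_w\le e^{\varepsilon'\delta}\|\varphi\|_w$.

For $s\le r_0$, let $A_s\varphi(x)$ be the average of $\varphi$ over $B(x,s)$. With constants independent of $s$,
\[
[A_s\varphi]\le C[\varphi],\qquad|\varphi-A_s\varphi|_W\le s^a[\varphi],\qquad\|A_s\varphi\|_w\le C\|\varphi\|_w .
\]
Let $\cR=P^\ell(I-A_s)$, where $s=\min(r_0,\rho_1^{\ell/a})$. By \eqref{eq:LY}, there is $C_1$ independent of $\ell$ such that $\|\cR\varphi\|\le C_1\rho_1^\ell\|\varphi\|$ and $\|\cR\varphi\|_w\le C_1e^{\varepsilon'\delta\ell}\|\varphi\|_w$. Fix $\ell$ with $C_1\le e^{\varepsilon'\delta\ell}$. Then
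\begin{equation}\label{eq:R}
\|\cR\varphi\|\le e^{-\gamma_0\delta\ell/2}\|\varphi\|,\qquad\|\cR\varphi\|_w\le e^{2\varepsilon'\delta\ell}\|\varphi\|_w .
\end{equation}
Stationarity gives $\mu(\varphi)=\mu(A_s\varphi)+\mu(\cR\varphi)$ for $\varphi\in\cB$. Hence, for every $k$,
\begin{equation}\label{eq:expand}
\mu(\varphi)=\sum_{j<k}\mu(A_s\cR^j\varphi)+\mu(\cR^k\varphi).
\end{equation}
Since $\mu(W)\le C$, we have $|\mu(\psi)|\le C\|\psi\|$ and $\mu(B(y,s))\le C/W(y)\le Cw(y)$. As $s$ is now fixed, the latter bound and Fubini's theorem give $|\mu(A_s\psi)|\le C\|\psi\|_w$.

For $E\neq\emptyset$ take $\varphi=(1-\dist(\cdot,E)/\eta)_+$. Then $\|\varphi\|\le2/\eta$ and $\|\varphi\|_w\le C\Leb(E^\eta)$. From \eqref{eq:R} and \eqref{eq:expand},
\[
\mu(E)\le Ce^{2\varepsilon'\delta\ell k}\Leb(E^\eta)+C\eta^{-1}e^{-\gamma_0\delta\ell k/2}.
\]
Choose $k=\lceil2(d+1)|\log\eta|/(\gamma_0\delta\ell)\rceil$. The right side is then at most $C\eta^{-\varepsilon}\Leb(E^\eta)+C\eta^d$, and $\eta^d\le C\Leb(E^\eta)$.
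\end{proof}

\section{The lack of memory of the hitting time.}\label{sec:memory}

We return to the setting of Theorem~\ref{thm:main}. Write $\tau=\tau_B$, $q=\mu(B)$ and $s(n)=\bP_\mu(\tau>n)$. Let $\cA(k,l)$ be the event that $X_i\notin B$ for all $k<i\le l$. Put
\[
\gamma=\rho^\alpha,\qquad J=\lceil\log q/\log\gamma\rceil,
\]
so that $\gamma^J\le q$. We take $q_0$ small, so that in particular $J^2q\le1$. Constants depend only on the system, $M$ and $\alpha$. Note that $V\le C$ on $B\cap S$. Stationarity gives
\begin{equation}\label{eq:kac}
s(n)-s(n+1)=q\,\bP_{\mu_B}(\tau>n)\le q .
\end{equation}

\begin{lemma}\label{lem:forget}
For all $x\in S$ and $j,n\ge0$, $k\ge1$,
\begin{align}
|\bP_x(\cA(j,j+n))-s(n)|&\le C(V(x)\gamma^j+q),\label{eq:K1}\\
P^k(x,B)&\le C(V(x)\gamma^k+q),\label{eq:K2}\\
\bE_x[V(X_n);\tau>n]&\le CV(x)e^{-cqn}.\label{eq:tail}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:K1} we may assume $j\ge p$. Use the coupling from time $j-p$. If $|X_{i+\sigma}-Y_i|\le\rho^i$ and exactly one of these two points lies in $B$, then $Y_i\in(\partial B)^{\rho^i}$. This has probability at most $M\gamma^i$. So, outside an event of probability $CV(x)\gamma^j$, we have $\one_B(X_{i+\sigma})=\one_B(Y_i)$ for all $i\ge j-p$. In that case $X$ avoids $B$ during $(j,j+n]$ if and only if $Y$ does, unless $Y$ visits $B$ during $(j-p,j]$ or $(j+n-p,j+n]$. The exception has probability at most $2pq$. This proves \eqref{eq:K1}, and $n=1$ gives \eqref{eq:K2}.

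Let $n_0=\lceil1/q\rceil$ and $N_0=\sum_{k=1}^{n_0}\one_B(X_k)$. Then $\bE_\mu N_0\ge1$, and \eqref{eq:K2} gives $\bE_\mu N_0^2\le C$. By the Cauchy--Schwarz inequality, $s(n_0)\le1-2c_1$ for a constant $c_1\in(0,1/2)$. Let $Q\varphi(x)=\bE_x[\varphi(X_{n_1});\tau>n_1]$, with $n_1=J+n_0$. By \eqref{eq:K1} and (A),
\[
Q1\le1-2c_1+CqV,\qquad QV\le\kappa^{n_1}V+b'.
\]
For small $q$, the function $\tilde V=1+c_1V/b'$ therefore satisfies $Q\tilde V\le(1-c_1)\tilde V$. Since $n_1\le C/q$, iteration gives \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:mult}
For all $k,n\ge0$ we have $|s(k+n)-s(k)s(n)|\le Cqe^{-cqk}$.
\end{lemma}

\begin{proof}
Extend the stationary chain to negative times. By \eqref{eq:tail}, $\mu(V)<\infty$ and $qJ\le1$,
\begin{equation}\label{eq:past}
\bE_\mu\bigl[\one_{\cA(0,i-J)}V(X_{i-J})\bigr]\le Ce^{-cqi},\qquad i\ge0.
\end{equation}
Conditioning at time $i-J$ and using \eqref{eq:K2}, we deduce $\bP_\mu(\tau=i)\le Cqe^{-cqi}$.

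Put $G=\one_{\cA(k,k+n)}-s(n)$. Then
\[
s(k+n)-s(k)s(n)=\bE_\mu\bigl[\one_{\cA(0,k-J)}G\bigr]-\sum_{\max(0,k-J)<i\le k}\bE_\mu\bigl[\one_{\{\tau=i\}}G\bigr].
\]
The first term is $O(qe^{-cqk})$, by \eqref{eq:K1} applied at time $k-J$ and by \eqref{eq:past}.

In the sum, compare $G$ with $\tilde G=\one_{\cA(k+J,k+n)}-s(n)$. They differ only if $B$ is visited during $(k,k+J]$. Given the past up to time $i$, on $\{\tau=i\}$, this has probability at most $C(\gamma^{k-i}+Jq)$ by \eqref{eq:K2}. Given the past up to time $k$, the mean of $\tilde G$ is $O(JqV(X_k))$, by \eqref{eq:K1} and \eqref{eq:kac}. Also $\bE_\mu[V(X_k);\tau=i]\le C\bP_\mu(\tau=i)$. So the sum is at most
\[
C\sum_iqe^{-cqi}(\gamma^{k-i}+Jq)\le Cqe^{-cqk}(1+J^2q)
\]
in absolute value.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: the stationary law.}
Let $n_*$ be the first integer with $s(n_*)\le1/2$. By \eqref{eq:kac} and \eqref{eq:tail}, $n_*\asymp1/q$ and $s(n_*)\ge1/3$. Define $\lambda\asymp q$ by $s(n_*)=e^{-\lambda n_*}$, and let $u(n)=\log s(n)+\lambda n$. Lemma~\ref{lem:mult} gives
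\[
|u(k+n)-u(k)-u(n)|\le Cq,\qquad0\le k,n\le n_* .
\]
We use the doubling argument from the stability theory of additive functions \cite{Hye}. Let $n$ maximize $|u|$ on $[0,n_*]$. Put $n'=2n$ if $2n\le n_*$, and $n'=2n-n_*$ otherwise. Since $u(n_*)=0$, in both cases $u(n')=2u(n)+O(q)$. As $|u(n')|\le|u(n)|$, it follows that $|u|\le Cq$ on $[0,n_*]$.

Hence $\Delta(n)=s(n)-e^{-\lambda n}$ is $O(q)$ on $[0,n_*]$. By Lemma~\ref{lem:mult}, $|\Delta(k+n_*)|\le\frac12|\Delta(k)|+Cqe^{-cqk}$. Iterating, and decreasing $c$, we get
\[
|s(n)-e^{-\lambda n}|\le Cqe^{-cqn},\qquad n\ge0 .
\]
Summation gives $\bar\tau_B=1/\lambda+O(1)\asymp1/q$, so $\theta(B)\ge c$. For $n=\lfloor t\bar\tau_B\rfloor$ we have $\lambda n=t+O(q(1+t))$, and (i) follows.

\medskip\noindent\emph{Step 2: the law from a point.}
By \eqref{eq:K2},
\begin{equation}\label{eq:early}
\bP_x(J<\tau\le2J)\le CJqV(x),\qquad|\bP_x(\tau>k)-\bP_x(\tau>J)|\le CV(x)\epsilon_k .
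\end{equation}
Let $n\ge2J$. By the first bound, then \eqref{eq:K1} applied at time $J$, and Step 1,
\[
\bP_x(\tau>n)=\bP_x\bigl(\cA(0,J)\cap\cA(2J,n)\bigr)+O(JqV(x))=\bP_x(\tau>J)e^{-n/\bar\tau_B}+O(JqV(x)).
\]
If $k\le n<2J$, then $\bP_x(k<\tau\le n)\le CV(x)\epsilon_k$ and $e^{-n/\bar\tau_B}=1+O(Jq)$. With \eqref{eq:early}, this bounds the first term in (iii).

\medskip\noindent\emph{Step 3: the mean.}
By \eqref{eq:K1} and \eqref{eq:tail}, for $y\in S$,
\begin{equation}\label{eq:wait}
\Bigl|\sum_{n\ge0}\bP_y(\cA(J,J+n))-\bar\tau_B\Bigr|\le CV(y)\sum_{n\ge0}\min(q,e^{-cqn})\le CJV(y).
\end{equation}
Let $\tau'=\inf\{n\ge1:X_{2J+n}\in B\}$. Then
\[
\tau=\min(\tau,2J)+\one_{\{\tau>J\}}\tau'-\one_{\{J<\tau\le2J\}}\tau'.
\]
By \eqref{eq:wait} with $y=X_J$, the middle term has mean $\bP_x(\tau>J)\bar\tau_B+O(JV(x))$. On $\{\tau=i\}$ with $i\le2J$, the conditional mean of $\tau'$ given the past up to time $i$ is at most $C/q$, by (A) and \eqref{eq:tail}. So the last term has mean $O(JV(x))$, by \eqref{eq:early}. We obtain
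\begin{equation}\label{eq:mean}
\bE_x\tau/\bar\tau_B=\bP_x(\tau>J)+O(JqV(x))=\bP_x(\tau>k)+O(V(x)\epsilon_k).
\end{equation}
This completes (iii). Summing \eqref{eq:kac} gives Kac's formula $\bE_{\mu_B}\tau=1/q$. Integrating \eqref{eq:mean} against $\mu_B$ then gives (ii).\qed

\subsection{Verifying the assumptions for smooth noise}

We use the standard consequence of Steiner's formula that
\begin{equation}\label{eq:steiner}
\Leb((\partial B)^\eta)\le C(d,M)\,\eta\qquad\text{for convex }B\subset B(0,M)\text{ and }0<\eta\le2.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Let $P$ act on complex measures with the norm $\|\nu\|_V=\int V\,d|\nu|$. By (A), $\|\nu P^n\|_V\le\kappa^n\|\nu\|_V+b'\|\nu\|_{TV}$. The image of the unit ball is a tight family of measures with uniformly bounded and uniformly Lipschitz densities. So it is totally bounded in total variation, and \eqref{eq:hennion} applies.

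Suppose $\nu P=\zeta\nu$, with $|\zeta|=1$ and $\|\nu\|_{TV}=1$. Then $|\nu|\le|\nu|P$, so $|\nu|$ is stationary, and $\nu=\phi\mu$ with $|\phi|=1$. Testing against $\bar\phi$ gives $\bE_\mu[\phi(X_0)\bar\phi(X_1)]=\zeta$. Hence $\phi(X_0)=\zeta\phi(X_1)$ almost surely, and $\phi^k\mu$ is an eigenmeasure for $\zeta^k$. The finitely many eigenvalues of modulus one are thus $p$-th roots of unity for some $p$. By uniqueness, the eigenspace of $1$ is spanned by $\mu$. Therefore
\begin{equation}\label{eq:TV}
\Bigl\|\frac1p\sum_{i<p}P^{j+i}(x,\cdot)-\mu\Bigr\|_{TV}\le CV(x)\rho_2^j .
\end{equation}
Take $\sigma$ uniform and independent of $X$. Couple $X_{j+\sigma}$ maximally with $Y_j\sim\mu$, and let the two orbits agree afterwards if they agree then. This proves (B). Since $\mu$ has a bounded density, convex targets are regular by \eqref{eq:steiner}, and Theorem~\ref{thm:main} applies.

Put $G_n(x)=\sum_{k=1}^n(P^k(x,B)-q)$. Test \eqref{eq:TV} against $P\one_B\le C\Leb(B)$, grouping the terms in blocks of length $p$. This gives $|G_n|\le CV\Leb(B)$ for all $n$. Counting the visits up to time $n$ from the first one, we find
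\[
nq+G_n(x)=\bE_x\bigl[1+(n-\tau)q+G_{n-\tau}(X_\tau);\ \tau\le n\bigr].
\]
So $q\,\bE_x\min(\tau,n)=\bP_x(\tau\le n)+O(V(x)\Leb(B))$. Letting $n\to\infty$ proves the estimate for the mean. In particular $\theta(B)=1+O(\Leb(B))$, and \eqref{eq:main} gives the other estimate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd}}

(i) The set $S=\{u_\mu=1\}$ is invariant, because $Pu_\mu=u_\mu\le1$. On it $\pi_x=\mu$, so (A) and (B) hold by Propositions~\ref{prop:weights} and~\ref{prop:ergodic}. For convex $B\subset B(0,M)$, Proposition~\ref{prop:density} and \eqref{eq:steiner} give
\[
\mu((\partial B)^\eta)\le C\eta^{-\varepsilon}\Leb((\partial B)^{2\eta})\le C\eta^{1/2}.
\]
So Theorem~\ref{thm:main} applies with uniform constants.

\medskip\noindent(ii) The maps are injective. So for each $k$, the events that the orbit of $x$ is at $x_0$ at time $k$ are disjoint for distinct $x$. Outside a countable set of $x$ they are therefore null for all $k$. For such $x$ and fixed $j$, we have $\bP_x(\tau_{B_r}\le j)\to0$ as $r\to0$.

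For small $r$, the ball $B_r$ misses the supports of the other ergodic measures. The boundary estimate in (i) also holds for $\pi_x$. The proof of \eqref{eq:K1}, with the coupling of Proposition~\ref{prop:ergodic} and no delay, gives
\[
\bigl|\bP_x(\cA(j,j+n))-\bigl(1-u_\mu(x)+u_\mu(x)s(n)\bigr)\bigr|\le CW(x)\gamma^j,
\]
uniformly in $r$ and $n$. By Proposition~\ref{prop:density}, $\mu(B_r)\le Cr^{d-\varepsilon}\to0$. Take $n=\lfloor t\bar\tau_{B_r}\rfloor-j$, let $r\to0$, and then let $j\to\infty$.

\medskip\noindent(iii) We saw after \eqref{eq:lower} that $\supp\mu$ meets $Z_{\min}$. At each such $z$ we have $cr^{d+\varepsilon}\le\mu(B(z,r))\le Cr^{d-\varepsilon}$. It remains to recall that $\bar\tau_B\asymp1/\mu(B)$.

\medskip\noindent(iv) Write $B=B(z,r)$ and $p_k(r)=\bP_{\mu_B}(\tau_B\le k)$. Let $\varpi_k$ be the probability that the orbit of $z$ returns to $z$ by time $k$, so that $\varpi_k\uparrow\varpi(z)$. By Theorem~\ref{thm:main}(ii),
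\begin{equation}\label{eq:theta}
\limsup_{r\to0}|1-\theta(B)-p_k(r)|\le C\gamma^k .
\end{equation}
Up to time $k$, the orbit of any $x\in B$ stays within $2^kr$ of the orbit of $z$ under the same maps. Hence $\limsup_{r\to0}p_k(r)\le\varpi_k$. If $\varpi(z)=0$, this gives $\theta(B)\to1$.

For convex losses the maps are $1$-Lipschitz. A composition that fixes $z$ then sends $B$ into itself, so $p_k(r)\ge\varpi_k$. Thus $\theta(B)\to1-\varpi(z)$, which is positive since $\theta(B)\ge c$.

In general, a composition of at most $k$ maps that fixes $z$ sends $B(z,2^{-k}r)$ into $B$. So
\[
p_k(r)\ge\varpi_k\,\frac{\mu(B(z,2^{-k}r))}{\mu(B(z,r))}.
\]
Suppose $\theta(B)\to1$. Since $p_k$ increases with $k$, \eqref{eq:theta} gives $p_k(r)\to0$ for every $k$. If some $\varpi_k$ were positive, the ratio above would tend to zero. Then $\mu(B(z,r))$ would decay faster than every power of $r$, contradicting \eqref{eq:lower}. Hence $\varpi(z)=0$.\qed

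\section{Appendix: Lyapunov weights for SGD and its inverse}

We prove Proposition~\ref{prop:weights}. Here constants do not depend on $\delta$. Both weights are large powers of the objective, corrected at scale $\sqrt\delta$ near the critical points.

\subsection{A one-step expansion}

Put $F=1+f-\min f$ and $m(x)=\min(1,\dist(x,Z))$. By (S1)--(S3), $F\asymp\jx^2$ and $|\nabla f|\asymp m\jx$. Let $\chi$ be smooth, equal to $1$ on $B(0,r_0)$ and supported in $B(0,2r_0)$. Recall that $\beta=\delta^{-3/4}$.

\begin{lemma}\label{lem:expansion}
Let $\varsigma\in\{1,-1\}$. For $z\in Z$, let $\psi_z\in C^3(\bR^d)$ have bounded derivatives of orders $1$, $2$ and $3$. Define
\begin{align*}
U(x)&=\varsigma\beta\log F(x)+\sum_{z\in Z}\chi(x-z)\,\psi_z\Bigl(\frac{x-z}{\sqrt\delta}\Bigr),\\
\Gamma_z(y)&=-\varsigma\langle H_zy,\nabla\psi_z(y)\rangle+\tfrac12\tr\Bigl(\Sigma_z\bigl(\nabla^2\psi_z+\nabla\psi_z\nabla\psi_z^\top\bigr)(y)\Bigr).
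\end{align*}
Let $\Gamma(x)=\Gamma_z((x-z)/\sqrt\delta)$ on $B(z,r_0)$, and $\Gamma=0$ outside these balls. For small $\delta$ and all $x$, the increment $\xi=U(T_\omega^\varsigma x)-U(x)$ satisfies $|\xi|\le C\delta^{1/4}$ and
\[
\bE e^\xi\le1+\delta\bigl(\Gamma(x)-c\beta m(x)^2+C\delta^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
Write $g=g_\omega(x)$, so that $T_\omega^\varsigma x=x-\varsigma\delta g+O(\delta^2\jx)$. Split $U=U_0+U_1$ with $U_0=\varsigma\beta\log F$, and $\xi=\xi_0+\xi_1$ accordingly.

Since $|\nabla\log F|\le C\jx^{-1}$ and $\|\nabla^2\log F\|\le C\jx^{-2}$, we have $\xi_0=-\delta\beta\langle\nabla f,g\rangle/F+O(\delta^2\beta)$. Thus
\[
|\xi_0|\le C\delta\beta(m+\delta),\qquad\bE\xi_0\le-3c\delta\beta m^2+C\delta^2\beta .
\]
The function $U_1$ is supported in a fixed ball, and its derivatives of order $i=1,2,3$ are $O(\delta^{-i/2})$. So $|\xi_1|\le C\sqrt\delta$, which gives the bound on $|\xi|$. Taylor's formula gives $\bE(\xi_1+\xi_1^2/2)=\delta G+O(\delta^{3/2})$, where
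\[
G=-\varsigma\langle\nabla f,\nabla U_1\rangle+\frac\delta2\,\bE\bigl[\langle g,\nabla^2U_1\,g\rangle+\langle g,\nabla U_1\rangle^2\bigr].
\]
On $B(z,r_0)$ we have $\nabla f=H_z(x-z)+O(m^2)$ and $\bE gg^\top=\Sigma_z+O(m)$. Hence $G=\Gamma+O(\delta^{-1/2}m^2+m)$ there. Elsewhere $G=O(\delta^{-1/2})$ and $m\ge r_0$. Since $m\le\delta^{-1/2}m^2+\delta^{1/2}$, we have everywhere
\[
G\le\Gamma+C(\delta^{-1/2}m^2+\delta^{1/2})\le\Gamma+c\beta m^2+C\delta^{1/2}.
\]
Finally,
\[
e^\xi\le1+\xi_0+\xi_1+\tfrac12\xi_1^2+C\bigl(\xi_0^2+|\xi_0\xi_1|+\delta^{3/2}\bigr).
\]
The last term is at most $C\delta\beta(\delta\beta m^2+\sqrt\delta\,m+\delta)$. For small $\delta$ this is at most $c\delta\beta m^2+C'\delta^2\beta$. Take expectations, and note that $\delta^2\beta=\delta^{5/4}$.
\end{proof}

\subsection{The weight for distances}

Take $\varsigma=1$, and $\psi_z=0$ for $z\in Z_{\min}$. At any other critical point choose a unit vector $e$ with $H_ze=-\lambda e$, $\lambda>0$. By (S3), $v=\langle e,\Sigma_ze\rangle>0$. Put $u=\langle y,e\rangle$ and $\psi_z(y)=-(\lambda/v)\langle u\rangle$. Then
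\[
\Gamma_z(y)=\frac\lambda v\Bigl(-\frac{\lambda u^2}{\langle u\rangle}-\frac v{2\langle u\rangle^3}+\frac{\lambda u^2}{2\langle u\rangle^2}\Bigr)
\le-\frac\lambda{2v}\Bigl(\frac{\lambda u^2}{\langle u\rangle}+\frac v{\langle u\rangle^3}\Bigr),
\]
which is bounded above by a negative constant. Let $W=e^U/\min e^U$ and $O'=\bigcup_{z\in Z_{\min}}B(z,r_0)$. Lemma~\ref{lem:expansion} gives $c_2>0$ such that, for small $\delta$,
\[
PW\le(1-c_2\delta)W\ \text{ outside }O',\qquad PW\le(1-c\delta\beta m^2+C\delta^{5/4})W\ \text{ on }O'.
\]
Outside $O$ we have $\delta\beta m^2\ge R^2\delta^{5/4}$. This proves \eqref{eq:W1} if $cR^2\ge C+1$.

Fix $a=\min(\frac12,c_2/(2\Lambda))$. For $0<|x-y|\le r_0$ put $I_\omega=|T_\omega x-T_\omega y|^a/|x-y|^a$, so that $|I_\omega-1|\le\delta\Lambda$. If $x\notin O'$, then
\[
\bE[e^\xi I_\omega]\le(1-c_2\delta)(1+a\delta\Lambda)\le1-c_2\delta/2 .
\]
If $x\in O'$, then $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge h|x-y|^2$. By Jensen's inequality, $\bE I_\omega\le(1-2h\delta+\Lambda^2\delta^2)^{a/2}$. Therefore
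\[
\bE[e^\xi I_\omega]=\bE e^\xi+\bE I_\omega-1+\bE[(e^\xi-1)(I_\omega-1)]\le1-ah\delta+C\delta^{5/4}.
\]
This proves \eqref{eq:W2} with $\gamma_0=\frac12\min(1,c_2,ah)$.

\subsection{The weight for densities}

Take $\varsigma=-1$. We first construct $\psi_z$ such that
\begin{equation}\label{eq:super}
\Gamma_z+\tr H_z\le\varepsilon'/2\quad\text{on }\bR^d .
\end{equation}
At a local maximum take $\psi_z=0$. Otherwise let $H_+$ and $\Sigma_+$ be the compressions of $H_z$ and $\Sigma_z$ to the sum $E_+$ of the eigenspaces of $H_z$ with positive eigenvalue. For $t\ge0$ define, on $E_+$,
\[
G_t=\int_0^\infty e^{-sH_+}(\Sigma_++tI)e^{-sH_+}\,ds,\qquad\text{so that}\quad H_+G_t+G_tH_+=\Sigma_++tI .
\]
By (S3), the argument given before Lemma~\ref{lem:reach} shows that $G_t\ge G_0>0$. Let $A$ be $G_t^{-1}$ on $E_+$ and zero on $E_+^\perp$. Since $\tr A\le\tr G_0^{-1}$, we can fix $t>0$ with $t\tr A\le\varepsilon'$. The equation for $G_t$ gives
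\[
2\langle H_zy,Ay\rangle=\langle Ay,\Sigma_zAy\rangle+t|Ay|^2,\qquad\tr(\Sigma_zA)=2\tr H_+-t\tr A .
\]
For a large constant $K$ put
\[
Q=\langle y,Ay\rangle,\qquad\psi_z=-K\sqrt{K^2+Q},\qquad\phi=\frac K{\sqrt{K^2+Q}}\in(0,1].
\]
The function $\psi_z$ has bounded derivatives of orders $1$ to $3$. We have $\nabla\psi_z=-\phi Ay$ and $\nabla^2\psi_z=-\phi A+\phi^3K^{-2}Ay(Ay)^\top$. Hence
\[
\Gamma_z=-\phi\tr H_++\frac{\phi t}2\tr A-\frac{\phi t}2|Ay|^2+\frac12\Bigl(\phi^2-\phi+\frac{\phi^3}{K^2}\Bigr)\langle Ay,\Sigma_zAy\rangle .
\]
Now $\tr H_z\le\tr H_+$, $1-\phi\le\phi Q/(2K^2)$ and $Q\le\|G_t\||Ay|^2$. It follows that
\[
\Gamma_z+\tr H_z\le\frac t2\tr A-\frac\phi2\Bigl(t-\frac{\|\Sigma_z\|+\|G_t\|\tr H_+}{K^2}\Bigr)|Ay|^2 .
\]
For large $K$ this gives \eqref{eq:super}.

Let $w=e^U$. The Jacobian $I_\omega'=|\det DT_\omega^{-1}(x)|$ equals $1+\delta\tr Dg_\omega(T_\omega^{-1}x)+O(\delta^2)$. So $I_\omega'=1+O(\delta)$ everywhere, and $\bE I_\omega'\le1+\delta(\tr H_z+Cm+C\delta)$ on $B(z,r_0)$. As before,
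\[
Lw/w=\bE[e^\xi I'_\omega]=\bE e^\xi+\bE I'_\omega-1+O(\delta^{5/4}).
\]
By Lemma~\ref{lem:expansion} and \eqref{eq:super}, and since $m\ge r_0$ outside the balls $B(z,r_0)$, we get on all of $\bR^d$
\[
Lw/w\le1+\delta\bigl(\varepsilon'/2+Cm-c\beta m^2+C\delta^{1/4}\bigr).
\]
Since $Cm-c\beta m^2\le C^2/(4c\beta)$, this proves \eqref{eq:W3} for small $\delta$. For fixed $\delta$ the function $U_1$ is bounded, so $W\asymp\jx^{2\beta}$ and $w\asymp\jx^{-2\beta}$, with constants that here depend on $\delta$. This completes the proof of Proposition~\ref{prop:weights}.\qed

\begin{thebibliography}{99}\small

\bibitem{Aba} M. Abadi. Sharp error terms and necessary conditions for exponential hitting times in mixing processes. \emph{Ann. Probab.} 32 (2004), 243--264.

\bibitem{AIMM} W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. \emph{ICML}, 2025.

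\bibitem{BM} P. G. Barrientos and D. Malicet. Mostly contracting random maps. arXiv:2412.03729.

\bibitem{Cam} A. Camuto, G. Deligiannidis, M. A. Erdogdu, M. G\"urb\"uzbalaban, U. \c{S}im\c{s}ekli and L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.

\bibitem{Che} M. R. Chernick. A limit theorem for the maximum of autoregressive processes with uniform marginal distributions. \emph{Ann. Probab.} 9 (1981), 145--149.

\bibitem{Cog} R. Cogburn. On the distribution of first passage and return times for small sets. \emph{Ann. Probab.} 13 (1985), 1219--1223.

\bibitem{DDB} A. Dieuleveut, A. Durmus and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48 (2020); arXiv:1707.06386.

\bibitem{Erh} T. Erhardsson. Compound Poisson approximation for Markov chains using Stein's method. \emph{Ann. Probab.} 27 (1999), 565--596.

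\bibitem{FGGV} F. Flandoli, S. Galatolo, P. Giulietti and S. Vaienti. Extreme value theory and Poisson statistics for discrete time samplings of stochastic differential equations. 2025.

\bibitem{FFT} A. C. M. Freitas, J. M. Freitas and M. Todd. The extremal index, hitting time statistics and periodicity. \emph{Adv. Math.} 231 (2012), 2626--2665.

\bibitem{GC} S. Galatolo and S. Chr\'etien. Distribution of hitting times for dissipative random dynamical systems on $\bR^d$, with application to stochastic gradient descent. arXiv:2609.30274.

\bibitem{GS} A. Galves and B. Schmitt. Inequalities for hitting times in mixing dynamical systems. \emph{Random Comput. Dynam.} 5 (1997), 337--347.

\bibitem{GKM} A. Gorodetski, V. Kleptsyn and G. Monakov. H\"older regularity of stationary measures. arXiv:2209.12342.

\bibitem{HMS} M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149 (2011), 223--259.

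\bibitem{Hen} H. Hennion. Sur un th\'eor\`eme spectral et son application aux noyaux lipchitziens. \emph{Proc. Amer. Math. Soc.} 118 (1993), 627--634.

\bibitem{HH} H. Hennion and L. Herv\'e. \emph{Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness}. Lecture Notes in Math. 1766, Springer, 2001.

\bibitem{Hye} D. H. Hyers. On the stability of the linear functional equation. \emph{Proc. Nat. Acad. Sci. USA} 27 (1941), 222--224.

\bibitem{Kel} G. Keller. Rare events, exponential hitting times and extremal indices via spectral perturbation. \emph{Dyn. Syst.} 27 (2012), 11--27.

\bibitem{KPV} V. Kleptsyn, M. Pollicott and P. Vytnova. Uniform lower bounds on the dimension of Bernoulli convolutions. arXiv:2102.07714.

\bibitem{MG} A. Marinucci and S. Galatolo. Extreme value theory for discrete time samplings of weakly dissipative SDEs by classical operator perturbation theory. arXiv:2611.41126.

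\bibitem{Rou} J. Rousseau. Hitting time statistics for observations of dynamical systems. \emph{Nonlinearity} 27 (2014); arXiv:1404.0295.

\bibitem{SZ} D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.

\end{thebibliography}

\end{document}
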